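# A Short Proof of the Minimax Lower Bound for Locally Private Change-Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the finite-sample minimax lower bound of Yadav, Cadir, Shkel and Gastpar for change-point localization under local differential privacy, with all constants unchanged. The original proof relies on an extremal reduction to binary inputs and on an external strong data processing theorem for operator-convex divergences. Ours needs neither. We obtain the sharp contraction factor $\tanh^2(\varepsilon/2)$ by subtracting a constant from each column of the mechanism and applying Cauchy–Schwarz once. The remaining channel estimates all follow from one elementary bound on a difference of expectations. In the testing step we tilt each observation separately, which also extends the theorem to sequentially interactive mechanisms.

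## 1 Introduction

### 1.1 Motivation

Suppose a software vendor wants to know when a fault first began to affect its customers. It holds a time-ordered list of diagnostic reports, each randomized on the customer's device before being sent. Dating the fault from this list is an instance of change-point detection (CPD) under local differential privacy (LDP). The vendor would like to know what accuracy is out of reach, however the randomization and the estimator are designed.

Yadav et al. [1, Thm. 4.5] answer this question with an explicit lower bound that holds for all non-interactive mechanisms and all estimators. We regard it as their main theorem, since it is the converse behind their characterization of the cost of privacy. Its constants come from several separate extremal problems. We show that they can be reached without solving those problems.

### 1.2 Related Work

The proof in [1, App. E.2] is the only earlier one that we know. It combines Le Cam's method and exponential tilting with three estimates for a single private channel.

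The first estimate is a nonlinear form of Birkhoff's contraction theorem [2]. The authors derive it from their binary reduction [1, Thm. 4.2] and a one-variable optimization. It also follows from Cohen and Fausti [3, Thm. 2.6], whose proof uses fractional linear maps and another optimization. The second estimate compares Chernoff information with the range of the log-likelihood ratio [1, App. E.3].

The third estimate is imported from Asoodeh and Zhang [4]. Ghazi and Issa [5] simplified its proof for KL divergence, using a reduction to binary inputs [6] and a formula for binary-input channels [7]. Passing to the power divergences needed here uses the theorem of Choi, Ruskai and Seneta [8]. Recent work on Rényi contraction [9, 10] also relies on [8] for orders below one.

We borrow several ideas. The grid of candidate change-points, the use of Jensen's inequality after tilting, and part (i) of Appendix B.2 are from [1]. Tilting in testing converses goes back to Shannon, Gallager and Berlekamp [11], and Hayashi [12] applied it step by step to adaptive tests. Lemma 4.1 is known [3, 13], and bounds of this kind have been related to Birkhoff's linear contraction in [14] and [15, App. A]. Subtracting a constant from a column of a private channel is a device used in [16, 17], although we have not seen it used to obtain the sharp constant. The integral in Appendix B.4 is an explicit case of the representation underlying [8].

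### 1.3 Our Contributions

The single-channel inequalities below are known. Our contribution is a simpler way to prove them and to assemble them.

- **Sharp contraction from Cauchy–Schwarz.** For an $\varepsilon$-LDP mechanism $W$ with inputs $P_0,P_1$ and outputs $Q_0,Q_1$, we observe that
$$|Q_0(y)-Q_1(y)|\le\tanh(\varepsilon/2)\sum_x|P_0(x)-P_1(x)|\,W(y|x).$$
Cauchy–Schwarz squares the constant, and a scalar integral transfers the result to Chernoff information. This removes the dependence on [4–8].

- **One inequality for the other estimates.** Lemma 4.1 replaces the binary reduction and the optimization that follows it. It also replaces the chord bound, weighted AM–GM step and auxiliary convexity calculation of [1, App. E.3].

- **A direct testing argument.** Separating early errors from late ones removes the $M$-ary test and its telescoping bound. Tilting each observation separately removes the analysis of a block optimizer. The same argument covers the non-private, non-interactive and sequentially interactive settings.

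None of the cited results is used as a step in our proofs. We do not revisit the mechanism-optimality results of [1, Sec. 5.1].

## 2 Background

### 2.1 Notations and Preliminaries

Alphabets are finite, as in [1, Sec. 4], and logarithms are natural. We write $\operatorname{osc}f=\max f-\min f$ and $\mathrm d_{\mathrm{TV}}(p,q)=\frac12\sum|p-q|$. In the next two definitions, $p$ and $q$ are positive probability mass functions (PMFs) on a common set, and $\ell=\log(p/q)$.

**Definition 2.1** (Chernoff information and $\infty$-Jeffreys–Rényi divergence). With $Z_\lambda(p,q)=\sum p^\lambda q^{1-\lambda}$, let
$$\mathrm I_{\mathrm{ch}}(p,q)=-\min_{\lambda\in[0,1]}\log Z_\lambda(p,q),\qquad \mathrm D^{\mathrm J}_\infty(p,q)=\operatorname{osc}\ell .$$

**Definition 2.2** (Tilted distributions). Let $\psi(\lambda)=\log Z_\lambda(p,q)$ and $R_\lambda=q\,e^{\lambda\ell-\psi(\lambda)}$.

We have $\psi(0)=\psi(1)=0$, $\psi'(\lambda)=\mathbb E_{R_\lambda}\ell$ and $\psi''(\lambda)=\operatorname{Var}_{R_\lambda}\ell\ge0$. By Rolle's theorem, $\psi'$ vanishes at some $\lambda_\star\in(0,1)$, and this point minimizes $\psi$. We call $R=R_{\lambda_\star}$ the *Chernoff tilt* and set $\Sigma(p,q)=(\mathbb E_R\ell^2)^{1/2}$. Then
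$$\mathbb E_R\ell=0,\qquad \mathbb E_R\log\frac{\sqrt{pq}}{R}=-\mathrm I_{\mathrm{ch}}(p,q),\qquad \Sigma(p,q)\le\tfrac12\mathrm D^{\mathrm J}_\infty(p,q).\tag{1}$$
The second statement holds because $\log(\sqrt{pq}/R)=\psi(\lambda_\star)+(\frac12-\lambda_\star)\ell$. The third holds because a standard deviation is at most half the range.

### 2.2 Problem setting: Parametric offline CPD

Let $P_0\ne P_1$ be known, fully supported PMFs on $\mathcal X$. The observations $X_1,\dots,X_n$ are independent, with law $P_0$ for $i<k^\star$ and $P_1$ for $i\ge k^\star$. The change-point $k^\star\in\mathcal K=\{2,\dots,n\}$ is unknown. An estimator $\widehat k$ may be randomized and takes values in $\mathcal K\cup\{\infty\}$, where $\infty$ reports no change. For an integer tolerance $\alpha\ge0$, put
$$M_\alpha=1+\Big\lfloor\frac{n-2}{2\alpha+1}\Big\rfloor .$$

### 2.3 CPD with Local Differential Privacy

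**Definition 2.3** ($\varepsilon$-LDP). For $0<\varepsilon<\infty$, a channel $W$ is $\varepsilon$-LDP if $W(y|x)\le e^\varepsilon W(y|x')$ for all $x,x',y$. We denote this class by $\mathcal W_\varepsilon$.

We delete outputs that never occur. All entries of $W$ are then positive, and so are the induced PMFs $Q_\nu(y)=\sum_xP_\nu(x)W(y|x)$, $\nu\in\{0,1\}$.

A *non-interactive* protocol fixes $W_1,\dots,W_n\in\mathcal W_\varepsilon$ and releases $Y_i\sim W_i(\cdot|X_i)$ independently. In a *sequentially interactive* protocol, the choice of $W_i\in\mathcal W_\varepsilon$ may depend on $Y_1,\dots,Y_{i-1}$. In both cases the estimator sees only $Y_1,\dots,Y_n$.

## 3 Non-Private CPD

We start with a bound that makes no reference to privacy and allows the distributions to vary with the index.

**Theorem 3.1.** *Let $Y_1,\dots,Y_n$ be independent, with $Y_i\sim Q_{0,i}$ for $i<k^\star$ and $Y_i\sim Q_{1,i}$ otherwise. Suppose that these PMFs are positive, and that $\mathrm I_{\mathrm{ch}}(Q_{0,i},Q_{1,i})\le J$ and $\Sigma(Q_{0,i},Q_{1,i})\le\sigma$ for all $i$. If $M_\alpha\ge2$, then every estimator satisfies*
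$$\max_{k^\star\in\mathcal K}\mathbb P_{k^\star}\big(|\widehat k-k^\star|>\alpha\big)\ge\Big(1-\frac1{M_\alpha}\Big)e^{-(2\alpha+1)J-\frac\sigma2\sqrt{2\alpha+1}} .$$

*Proof sketch.* For two candidates at distance $2\alpha+1$, any estimate is too late for the first or too early for the second. These two error probabilities sum to at least the overlap of the two laws, which we bound by Jensen's inequality. The full proof is in Appendix A.

The choice $Q_{\nu,i}=P_\nu$ gives the non-private lower bound of [1, Thm. 3.1].

## 4 Private CPD: minimax lower bounds

Let $I=\mathrm I_{\mathrm{ch}}(P_0,P_1)$, $S=\mathrm D^{\mathrm J}_\infty(P_0,P_1)$, $\delta=\mathrm d_{\mathrm{TV}}(P_0,P_1)$ and $c=\tanh(\varepsilon/2)$. The constants of [1] are
$$\overline S_\varepsilon=\min\Big\{\log\big(1+\delta(e^\varepsilon-1)\big),\ 2\operatorname{artanh}\big(c\tanh\tfrac S4\big)\Big\},$$
$$\overline I_\varepsilon=\min\Big\{-\log\big(1-c^2(1-e^{-I})\big),\ \log\cosh\tfrac{\overline S_\varepsilon}2\Big\}.$$

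### 4.1 Strong data processing inequalities

Fix $W\in\mathcal W_\varepsilon$ with induced PMFs $(Q_0,Q_1)$, and write $\Delta=\mathrm D^{\mathrm J}_\infty(Q_0,Q_1)$. The four lemmas below are proved in Appendix B.

**Lemma 4.1.** *For positive PMFs $p,q$ and any real function $f$,*
$$|\mathbb E_pf-\mathbb E_qf|\le\mathrm d_{\mathrm{TV}}(p,q)\operatorname{osc}f\le\tanh\Big(\frac{\mathrm D^{\mathrm J}_\infty(p,q)}4\Big)\operatorname{osc}f .$$

After reweighting the inputs, $\tanh(\Delta/4)$ is itself a difference of two expectations. This leads to the range bound.

**Lemma 4.2.** $\Delta\le2\overline S_\varepsilon$.

A difference of two slopes of $\psi$ is also a difference of expectations. Integrating Lemma 4.1 gives the first bound on Chernoff information.

**Lemma 4.3.** $\mathrm I_{\mathrm{ch}}(Q_0,Q_1)\le\log\cosh(\Delta/4)$.

The second bound comes from the pointwise inequality in Section 1.3.

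**Lemma 4.4.** $1-e^{-\mathrm I_{\mathrm{ch}}(Q_0,Q_1)}\le c^2(1-e^{-I})$.

### 4.2 Minimax lower bounds under $\varepsilon$-LDP

**Theorem 4.5** (Yadav et al. [1, Thm. 4.5]). *For every $\varepsilon\in(0,\infty)$ and every integer $\alpha\ge0$ with $M_\alpha\ge2$,*
$$\inf_{\boldsymbol W\in\mathcal W_\varepsilon^n}\ \inf_{\widehat k}\ \sup_{k^\star\in\mathcal K}\mathbb P^{\boldsymbol W}_{k^\star}\big(|\widehat k-k^\star|>\alpha\big)\ge\Big(1-\frac1{M_\alpha}\Big)e^{-(2\alpha+1)\overline I_\varepsilon-\frac{\overline S_\varepsilon}2\sqrt{2\alpha+1}} .$$

*Proof.* Fix $\boldsymbol W=(W_1,\dots,W_n)$, and let $(Q_{0,i},Q_{1,i})$ be induced by $W_i$. Lemma 4.2 and (1) give $\Sigma(Q_{0,i},Q_{1,i})\le\overline S_\varepsilon$. Lemmas 4.2–4.4 give $\mathrm I_{\mathrm{ch}}(Q_{0,i},Q_{1,i})\le\overline I_\varepsilon$. Apply Theorem 3.1. $\square$

Each Chernoff tilt depends on a single mechanism, so it can be chosen after the earlier outputs are known. This gives the following extension, proved in Appendix C.1.

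**Corollary 4.6.** *Theorem 4.5 remains true when the outer infimum ranges over all sequentially interactive $\varepsilon$-LDP protocols.*

## 5 Private CPD: asymptotic cost of privacy

Fix integers $\alpha_n\to\infty$ with $\alpha_n=o(n)$. Let $E_{np}$ and $E_p$ be the values of $\liminf_n\,-\alpha_n^{-1}\log(\text{minimax risk at tolerance }\alpha_n)$ without and with $\varepsilon$-LDP. The next bound is due to [1] in the non-interactive case. Its proof is in Appendix C.2.

**Corollary 5.1.** *For non-interactive protocols, and also for sequentially interactive ones,*
$$\max\Big\{1,\frac1{2c^2}\Big\}\le\frac{E_{np}}{E_p}\le\frac{4I}{c^2\delta^2}.$$

## 6 Conclusion

The private minimax bound of [1] follows from Jensen's inequality, a bound on differences of expectations, and Cauchy–Schwarz applied to a centered channel. No extremal input distributions or general theory of contraction coefficients are needed. The proof also shows that, for fixed $(P_0,P_1)$, sequential interaction does not change the order $\tanh^{-2}(\varepsilon/2)$ of the cost of privacy.

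## A Non-Private Change-Point Detection

### A.1 Proof of Theorem 3.1 (Lower bound for independent observations)

Put $m=2\alpha+1$, $M=M_\alpha$ and $k_j=2+jm\in\mathcal K$ for $0\le j<M$.

*(a) Overlap of adjacent candidates.* Fix $1\le j<M$, and let $p$ and $q$ be the laws of $(Y_1,\dots,Y_n)$ under $k_j$ and $k_{j-1}$. Their factors agree outside the $m$ indices $B=\{k_{j-1},\dots,k_j-1\}$. Let $R$ be the product law whose $i$th factor is the Chernoff tilt of $(Q_{0,i},Q_{1,i})$ for $i\in B$, and the common factor otherwise.

By (1), under $R$ the variable $L=\log(p/q)$ is a sum of $m$ independent centered terms, and
$$\mathbb E_RL^2\le m\sigma^2,\qquad \mathbb E_R\log\frac{\sqrt{pq}}R\ge-mJ.\tag{2}$$
In particular, $\mathbb E_R|L|\le\sigma\sqrt m$. Since $\min(p,q)=\sqrt{pq}\,e^{-|L|/2}$, Jensen's inequality gives
$$\sum\min(p,q)=\mathbb E_R\exp\Big(\log\frac{\sqrt{pq}}R-\frac{|L|}2\Big)\ge e^{-mJ-\frac\sigma2\sqrt m}=:\omega .$$

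*(b) Early and late errors.* The events $\{\widehat k>k_{j-1}+\alpha\}$ and $\{\widehat k<k_j-\alpha\}$ are complementary. If $\phi$ is the conditional probability of the first given the data, then
$$\mathbb P_{k_{j-1}}(\widehat k>k_{j-1}+\alpha)+\mathbb P_{k_j}(\widehat k<k_j-\alpha)=\sum\big(q\phi+p(1-\phi)\big)\ge\sum\min(p,q)\ge\omega .$$
Sum over $j=1,\dots,M-1$. For each candidate, the early and late errors are disjoint and each occurs at most once in this sum. Hence the $M$ error probabilities total at least $(M-1)\omega$, and the largest is at least $(1-1/M)\omega$. $\square$

## B Strong Data Processing Inequalities

### B.1 Proof of Lemma 4.1 (Differences of expectations)

For the first inequality, subtract from $f$ the midpoint of its range. For the second, assume $p\ne q$, and put $D=\mathrm D^{\mathrm J}_\infty(p,q)$, $A=\{p>q\}$ and
$$a=\sqrt{p(A)q(A^c)},\qquad b=\sqrt{q(A)p(A^c)} .$$
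Summing $p(x)q(x')\le e^Dq(x)p(x')$ over $A\times A^c$ gives $a/b\le e^{D/2}$. The AM–GM inequality gives $a+b\le1$. Therefore
$$\mathrm d_{\mathrm{TV}}(p,q)=a^2-b^2\le\frac{a-b}{a+b}\le\frac{e^{D/2}-1}{e^{D/2}+1}=\tanh\frac D4 .\qquad\square$$

### B.2 Proof of Lemma 4.2 (Range of the log-likelihood ratio)

*(i) The bound in terms of $\delta$.* For each output $y$, privacy gives $\operatorname{osc}W(y|\cdot)\le(e^\varepsilon-1)\min_xW(y|x)$. Lemma 4.1 with $f=W(y|\cdot)$ then yields
$$|Q_0(y)-Q_1(y)|\le\delta(e^\varepsilon-1)\min\{Q_0(y),Q_1(y)\}.$$
Thus $|\log(Q_0/Q_1)|\le\log(1+\delta(e^\varepsilon-1))$, and $\Delta$ is at most twice this bound.

*(ii) The bound in terms of $S$.* Let $y$ maximize and $z$ minimize $Q_0/Q_1$. By the definition of $\Delta$, there is a $\theta>0$ with
$$\frac{Q_0(y)}{\theta Q_0(z)}=e^{\Delta/2},\qquad\frac{Q_1(y)}{\theta Q_1(z)}=e^{-\Delta/2}.$$
Put $g(x)=W(y|x)+\theta W(z|x)$ and $f(x)=W(y|x)/g(x)$. By privacy, the odds $f/(1-f)$ vary by a factor of at most $e^{2\varepsilon}$. Lemma 4.1 for the laws $\mathrm{Ber}(f(x))$ and $\mathrm{Ber}(f(x'))$ therefore gives $\operatorname{osc}f\le c$.

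Let $\widetilde P_\nu$ be the PMF proportional to $gP_\nu$. Then $\mathrm D^{\mathrm J}_\infty(\widetilde P_0,\widetilde P_1)=S$ and $\mathbb E_{\widetilde P_\nu}f=Q_\nu(y)/(Q_\nu(y)+\theta Q_\nu(z))$. By Lemma 4.1,
$$\tanh\frac\Delta4=\frac1{1+e^{-\Delta/2}}-\frac1{1+e^{\Delta/2}}=\mathbb E_{\widetilde P_0}f-\mathbb E_{\widetilde P_1}f\le c\tanh\frac S4 .$$
Together, (i) and (ii) give $\Delta\le2\overline S_\varepsilon$. $\square$

### B.3 Proof of Lemma 4.3 (Chernoff information from the range)

Apply Definition 2.2 to $(Q_0,Q_1)$ and fix $\lambda\in[0,1]$. Let $u_t=(1-t)\lambda$ and $v_t=u_t+t$, so that $[u_t,v_t]$ grows from $\{\lambda\}$ to $[0,1]$ as $t$ goes from $0$ to $1$. The function $G(t)=(1-\lambda)\psi(u_t)+\lambda\psi(v_t)$ has $G(0)=\psi(\lambda)$ and $G(1)=0$.

Since $\mathrm D^{\mathrm J}_\infty(R_{v_t},R_{u_t})=t\Delta$ and $\operatorname{osc}\ell=\Delta$, Lemma 4.1 gives
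$$G'(t)=\lambda(1-\lambda)\big(\mathbb E_{R_{v_t}}\ell-\mathbb E_{R_{u_t}}\ell\big)\le\frac\Delta4\tanh\frac{t\Delta}4 .$$
Integrating over $[0,1]$ gives $-\psi(\lambda)\le\log\cosh(\Delta/4)$ for every $\lambda$. $\square$

### B.4 Proof of Lemma 4.4 (Contraction by $\tanh^2(\varepsilon/2)$)

*(a) Centering a column.* Fix $y$ and let $h=(1+c)\min_xW(y|x)$. Since $(1+c)e^{-\varepsilon}=1-c$, privacy places every ratio $h/W(y|x)$ in $[1-c,1+c]$. Equivalently, $|W(y|x)-h|\le c\,W(y|x)$. The function $d=P_0-P_1$ sums to zero, so
$$|Q_0(y)-Q_1(y)|=\Big|\sum_xd(x)\big(W(y|x)-h\big)\Big|\le c\sum_x|d(x)|\,W(y|x).\tag{3}$$

*(b) Cauchy–Schwarz.* For $s>0$, let $T_s(p,q)=\sum(p-q)^2/(p+sq)$. Applying Cauchy–Schwarz to (3) gives
$$\big(Q_0(y)-Q_1(y)\big)^2\le c^2\big(Q_0(y)+sQ_1(y)\big)\sum_x\frac{d(x)^2\,W(y|x)}{P_0(x)+sP_1(x)} .$$
Dividing by $Q_0(y)+sQ_1(y)$ and summing over $y$, we obtain
$$T_s(Q_0,Q_1)\le c^2\,T_s(P_0,P_1).\tag{4}$$

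*(c) Averaging over $s$.* Fix $\lambda\in(0,1)$ and let $\kappa=\int_0^\infty\frac{r^{\lambda-1}}{1+r}\,dr<\infty$. For $a,b>0$,
$$\kappa\,a^\lambda b^{1-\lambda}=\int_0^\infty\frac{ab}{a+sb}\,s^{\lambda-1}ds=\int_0^\infty\Big(sa+b-\frac{s(a-b)^2}{a+sb}\Big)\frac{s^{\lambda-1}}{(1+s)^2}\,ds.\tag{5}$$
The first equality is the substitution $s=ra/b$. The second follows from $(sa+b)(a+sb)=(1+s)^2ab+s(a-b)^2$. Summing (5) over the entries of two PMFs $p,q$ gives
$$1-Z_\lambda(p,q)=\frac1\kappa\int_0^\infty T_s(p,q)\,\frac{s^\lambda}{(1+s)^2}\,ds .$$
Hence (4) implies
$$1-Z_\lambda(Q_0,Q_1)\le c^2\big(1-Z_\lambda(P_0,P_1)\big)\le c^2(1-e^{-I}).$$
Take $\lambda$ to be the minimizer $\lambda_\star$ for $(Q_0,Q_1)$. $\square$

This completes the proof of Theorem 4.5.

**Remark B.1.** Full support of $P_0$ and $P_1$ is a standing assumption of [1], but Theorem 4.5 does not need it. Delete the symbols at which both vanish. If the supports still differ, then $S=\infty$, and the second inequality of Lemma 4.1 reduces to $\mathrm d_{\mathrm{TV}}\le1$. Identity (5) also holds when exactly one of $a,b$ is zero. The outputs $Q_0,Q_1$ remain positive, so the rest is unchanged.

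## C Private Change-Point Detection

### C.1 Proof of Corollary 4.6 (Sequentially interactive mechanisms)

Since $X_i$ is independent of $Y_1,\dots,Y_{i-1}$, the conditional law of $Y_i$ given these outputs is $Q_{0,i}$ or $Q_{1,i}$, where the pair is induced by the mechanism selected at that history. By (1) and Lemmas 4.2–4.4, every such pair has $\mathrm I_{\mathrm{ch}}\le\overline I_\varepsilon$ and $\Sigma\le\overline S_\varepsilon$. The set of possible output sequences does not depend on $k^\star$, and we work on this set.

In Appendix A.1(a), define $R$ through its conditional laws. Use the Chernoff tilt of the current pair for $i\in B$, and the common conditional law otherwise. Then (1) holds conditionally on each history. The $m$ summands of $L$ are therefore martingale differences under $R$, and hence orthogonal. By the tower property, both inequalities in (2) hold with $J=\overline I_\varepsilon$ and $\sigma=\overline S_\varepsilon$. The rest of Appendix A.1 does not use independence. $\square$

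### C.2 Proof of Corollary 5.1 (Cost of privacy)

Theorem 3.1 gives $E_{np}\le2I$. Theorem 4.5 and Corollary 4.6 give $E_p\le2\overline I_\varepsilon\le2c^2I$, because $e^{-c^2I}\le1-c^2+c^2e^{-I}$ by convexity. Also $E_p\le E_{np}$, since a non-private estimator can simulate any protocol.

For achievability we recall the argument of [1, Thms. 3.2 and 5.7]. Suppose the data change from $Q_0$ to $Q_1$, and let $J=\mathrm I_{\mathrm{ch}}(Q_0,Q_1)$. If the maximum-likelihood estimate exceeds $k^\star+\alpha$, then
$$L_r=\sum_{i=k^\star}^{k^\star+r-1}\log\frac{Q_0(Y_i)}{Q_1(Y_i)}\ge0\quad\text{for some }r\ge\alpha+1 .$$
The mean-one martingale $e^{\lambda_\star L_r+rJ}$ then reaches $e^{(\alpha+1)J}$. By Doob's maximal inequality, this has probability at most $e^{-(\alpha+1)J}$. Early errors are symmetric, so the risk is at most $2e^{-(\alpha+1)J}$. In particular, $E_{np}\ge I$.

Under privacy, release the bit $\mathbf 1\{P_0(X_i)\ge P_1(X_i)\}$, flipped with probability $1/(1+e^\varepsilon)$. The induced PMFs have total variation distance $c\delta$. Cauchy–Schwarz gives $Z_{1/2}^2\le1-\mathrm d_{\mathrm{TV}}^2$, so $E_p\ge J\ge-\frac12\log(1-c^2\delta^2)\ge c^2\delta^2/2$. Dividing the bounds on $E_{np}$ by those on $E_p$ proves the corollary. $\square$
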